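# CONSISTENCY OF CLASSIFICATION TREES WITH REGULARIZED DISCRIMINANT SPLITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FACT and QUEST algorithms obtain linear combination splits from a discriminant analysis at each node. This article shows that the Bayes consistency of such trees turns on the treatment of nearly singular covariance matrices. The number of predictors is fixed. Split points may be chosen in any way that gives each subnode a fixed fraction of the cases (ties apart), and the tree is stopped by a direct rule or pruned with a test sample. If singular values below a positive relative tolerance are discarded, the tree is consistent for every distribution. With a constant tolerance, bounded predictors and Hölder class probabilities, the pruned tree attains the minimax rate up to logarithms. If a ridge of any positive size is used instead, the tree is consistent whenever the predictors have a density. Its rate is polynomial for bounded, compactly supported densities and Hölder class probabilities. With neither device, the tree is inconsistent, however it is pruned, for a linearly separable problem with very heavy tails.

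*Key words and phrases:* Bayes risk consistency, decision trees, discriminant analysis, oblique splits.

## 1. Introduction

A tree with linear combination splits classifies an object $x$ by asking a sequence of questions of the form $a'x\le c$. The vector $a$ is usually found in one of two ways. One is to search for the split that most reduces node impurity (Breiman, Friedman, Olshen and Stone (1984)), which is computationally hard. The other is to take the largest discriminant coordinate of the cases in the node. This is done in FACT (Loh and Vanichsetakul (1988)) and QUEST (Loh and Shih (1997)) and, with a ridge penalty, in the oblique forests of Menze, Kelm, Splitthoff, Koethe and Hamprecht (2011). It costs only a matrix decomposition or two per node, and it gave the most accurate trees in the waveform experiment of Loh and Shih.

There are two reasons to doubt that the second method can reach the Bayes error in general.

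1. *It sees only differences in means.* Let $X$ be uniform on $[-1,1]^3$ and let one of two classes have posterior probability $1/2+(x_1x_2+x_3)/4$. In every slab $u<x_3\le v$, the class means differ only in $x_3$. The population version of the algorithm therefore splits on $x_3$ forever, with or without a ridge, and never finds the interaction.
2. *It reuses the data.* Sampling noise might break such a deadlock. But each node is itself selected with the cases it contains, so the noise in it cannot be treated as fresh.

Existing theory does not settle the matter. General results on data-dependent partitions assume that the nodes shrink (Lugosi and Nobel (1996)), or enforce this with quantile cuts along the coordinates (Gordon and Olshen (1978), Biau and Devroye (2013)). Results for greedy univariate splits assume additivity or a sufficient decrease in impurity (Scornet, Biau and Vert (2015), Chi, Vossler, Fan and Lv (2022)); the example above is adapted from the latter paper. For linear combination splits, Cattaneo, Chandak and Klusowski (2024) and Zhan, Liu and Xia (2022) require the impurity to be optimized exactly or, with positive probability, approximately. Blum, Hiabu, Mammen and Meyer (2023) allow random directions under a condition on the decrease in impurity. We know of no earlier consistency theorem for trees that simply follow the discriminant direction.

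We prove three results. In each, the dimension is fixed and the split points are required to be balanced but are otherwise arbitrary.

(i) If small singular values are discarded, a step that Loh and Shih introduced to handle singular matrices, the tree is consistent for every distribution, however small the tolerance.

(ii) If a ridge is used, the tree is consistent whenever the predictors have a density, however small the ridge. The same is true of trees based on ridge logistic regression. In the example above, the excess error is a negative power of the sample size, although the population algorithm fails.

(iii) If neither device is used, there is a distribution with a density for which every subtree is inconsistent.

Results (i) and (ii) need no condition on the posterior probabilities, no moments and no randomization. The same sample is used at every level of the tree.

The proofs borrow two ideas. The volume of a neighborhood of a convex set is used as a potential function by Liu, Paes Leme and Schneider (2021) in contextual search, where Lobel, Paes Leme and Vladu (2018) had earlier treated thin directions separately. Describing a hyperplane by a few sample points is the compression argument of Littlestone and Warmuth (1986).

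Section 2 gives the algorithm and the theorems. Section 3 bounds the error of a tree with small nodes, and Section 4 shows when the nodes become small. Sections 5, 6 and 7 prove (i), (ii) and (iii).

Throughout, $X\in\mathbb R^K$ is the vector of predictors, $Y\in\{1,\dots,J\}$ is the class, and $\eta_j(x)=P(Y=j\mid X=x)$. The learning sample consists of $N\ge3$ independent cases with empirical distribution $P_N$. Node $t$ contains $N(t)$ of them, and $N(t)$ is called its size. We write $\mathrm{err}$ for the misclassification probability of a tree and $\mathrm{err}^*$ for the Bayes error. A method is *consistent* if $E(\mathrm{err})\to\mathrm{err}^*$. The ball of radius $R$ about the origin is $\mathbb B_R$. The letter $C$ denotes constants that do not depend on $N$ or on node sizes.

## 2. Tree Construction

### 2.1. Split direction

Let $\boldsymbol T=\boldsymbol B+\boldsymbol W$ be the total, between-class and within-class sums of squares and products in node $t$. Let $d_1\ge\dots\ge d_K$ be the singular values of the centered data matrix, so that the $d_k^2$ are the eigenvalues of $\boldsymbol T$. We consider three rules for the unit vector $a$.

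* *Plain rule.* Maximize $a'\boldsymbol Ba/a'\boldsymbol Ta$.
* *Truncated rule.* Maximize the same ratio over the span of the singular vectors with $d_k>\tau d_1$. The tolerance $\tau=\tau(N(t))\in(0,1)$ is any function of the node size. This is the rule of Loh and Shih (1997, Algorithm 2 and Section 4), whose tolerance is a multiple of the machine precision.
* *Ridge rule.* Maximize $a'\boldsymbol Ba/a'(\boldsymbol W+\lambda \boldsymbol I)a$ for a fixed $\lambda>0$ (compare Friedman (1989)).

The values $a'X_i$ in the node are the *scores*, and $\Delta(t)$ is their range. Note that $\Delta(t)^2\ge a'\boldsymbol Ta/N(t)$. The *separation* of the node is
$$s(t)=\max_j\Big|\sum_{i\in t}\big(1\{Y_i=j\}-\hat p_j\big)X_i\Big|,$$
where $\hat p_j$ is the proportion of class $j$ in $t$. A rule is called *regular* if there is $c_0>0$ such that
$$\Delta(t)\ge \frac{c_0\,s(t)}{N(t)^2R}\tag{1}$$
whenever $R\ge1$ and the cases of $t$ lie in $\mathbb B_R$. Section 6.1 shows that the ridge rule and two-class ridge logistic regression are regular.

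### 2.2. Split point, stopping and pruning

**Algorithm 1. Growing the tree**

*Fix $\alpha\in(0,1/3]$ and $m_*\ge3/\alpha$. Starting from the root, treat each node $t$ as follows.*

1. *If $t$ has fewer than $m_*$ cases, or only one class, or only one value of $X$, it is a leaf.*
2. *Otherwise compute $a$ and the scores.*
3. *If some $c$ leaves at least $\alpha N(t)$ cases on each side of the split $a'x\le c$, split at any such $c$.*
4. *Otherwise some tied score $c$ has fewer than $\alpha N(t)$ scores on either side. Split into $a'x<c$, $a'x=c$ and $a'x>c$.*

Each leaf predicts its most frequent class. The choice in Step 3 may depend on the data in any measurable way. For example, it may be the quadratic discriminant point of QUEST, moved if necessary to the nearest permitted position.

The scores in Step 2 are never all equal under the plain and truncated rules. This also holds almost surely for a regular rule when $X$ has a density, because then $s(t)>0$.

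We consider two ways to select the final tree.

* The *stopped tree* also treats every node with $d_1\le1$ as a leaf. Any other positive threshold would do, and the rule does not involve $N$.
* The *pruned tree* is obtained as in Breiman et al. (1984, Chapter 3). For each $\beta\ge0$, take the smallest subtree that minimizes the resubstitution error rate plus $\beta$ times the number of splits. These subtrees are nested. Choose the one with the fewest errors on an independent test sample of size $N$.

### 2.3. Results

We say that the *Hölder condition* holds if $|X|\le1$ and $|\eta_j(x)-\eta_j(z)|\le H|x-z|^\gamma$ for all $j,x,z$, where $\gamma\in(0,1]$.

**Theorem 1.** *Let Algorithm 1 use the truncated rule.*

(a) *The stopped and pruned trees are consistent for every distribution of $(X,Y)$.*

(b) *If $\tau$ does not depend on the node size and the Hölder condition holds, the pruned tree satisfies*
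$$E(\mathrm{err})-\mathrm{err}^*\le C\Big\{\frac{(\log N)^{K+2}}{N\tau^K}\Big\}^{\gamma/(2\gamma+K)},$$
*where $C$ depends only on $K,J,\alpha,m_*$ and $H$.*

The minimax rate under the Hölder condition is $N^{-\gamma/(2\gamma+K)}$ (Yang (1999)). For fixed $\tau$, the tree attains it up to logarithms without knowing $\gamma$.

**Theorem 2.** *Let Algorithm 1 use a regular rule, and let $X$ have a density.*

(a) *The stopped and pruned trees are consistent.*

(b) *If the density is bounded and the Hölder condition holds, both trees satisfy $E(\mathrm{err})-\mathrm{err}^*=O(N^{-c})$ for some $c>0$.*

**Theorem 3.** *There is a distribution with $K=J=2$, for which $X$ has a density and a line separates the classes, with the following property. If Algorithm 1 uses the plain rule, then for any choice of split points in Step 3,*
$$\liminf_{N\to\infty}E\Big(\min_{\text{subtrees}}\mathrm{err}\Big)>0=\mathrm{err}^*.$$

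## 3. Error of a Balanced Tree

**Lemma 1.** *The nonempty nodes can be given nonnegative integer ranks that decrease strictly along each path, with at most $C_0Nq^j$ nodes of rank $j$. Here $C_0$ and $q<1$ depend only on $K$ and $\alpha$. The depth is at most $C\log N$, and at most $CN/m$ nodes have more than $m$ cases.*

**Proof.** Let $b(t)=\lfloor\log N(t)/\log(1-\alpha)^{-1}\rfloor$. Define the rank as $(K+1)b(t)$ plus the affine dimension of the cases in $t$. Passing to the middle subnode in Step 4 lowers the dimension, and passing to any other subnode lowers $b$. Nodes of equal rank are therefore disjoint, and there are at most $N(1-\alpha)^b$ of them. The claims follow, with $q=(1-\alpha)^{1/(K+1)}$.

We need a uniform law of large numbers for trees with as many as $\epsilon N$ splits. Call a tree shape *admissible* if its internal nodes can be ranked as in Lemma 1. Take an admissible shape with at most $L$ splits, assign any hyperplanes to the splits, and assign a set of classes to each leaf. This defines a set of pairs $(x,y)$. Let $\mathcal A_L$ be the class of all such sets.

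Put $\omega(u)=u^{1/2}\log(e^2/u)$. On $(0,1]$, $\omega(u)$ increases and $\omega(u)/u$ decreases.

**Lemma 2.** *With probability at least $1-1/N$,*
$$\sup_{A\in\mathcal A_L}|P_N(A)-P(A)|\le C_1\omega(L/N)\quad\text{for all }1\le L\le N.\tag{2}$$
*Also $E\sup_{A\in\mathcal A_L}|\int_Aw\,d(P_N-P)|\le C\omega(L/N)$ for each fixed $w:\mathbb R^K\to[0,1]$.*

**Proof.** Fix $N$ points and a ranked shape with $L_j$ splits of rank $j$. By Sauer's lemma, a node holding $n$ of the points can be split in at most $\{2(n+1)\}^{2K+2}$ ways. Choose the splits in order of decreasing rank. Nodes of equal rank are disjoint, so by Jensen's inequality those of rank $j$ offer at most $\{2(1+N/L_j)\}^{(2K+2)L_j}$ choices. Since $L_j\le\min(L,C_0Nq^j)$,
$$\sum_jL_j\log(1+N/L_j)\le CL\log^2(e^2N/L)=CN\omega^2(L/N).$$
There are at most $e^{CL}$ shapes and assignments of classes. Hence $\mathcal A_L$ picks out at most $S=\exp\{CN\omega^2(L/N)\}$ subsets of any $N$ points.

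The probability that the supremum in (2) exceeds $x$ is at most $8Se^{-Nx^2/32}$ (Devroye, Györfi and Lugosi (1996), Theorem 12.5). Because $N\omega^2(L/N)\ge4+4\log N$, a union bound over $L$ gives (2).

For the last claim, intersect each $A$ with $\{U\le w(X)\}$, where $U$ is an independent uniform variable. This does not increase $S$. Apply (2) and average over the $U$'s.

Define
$$\phi(h)=\inf\Big\{2\sum_jE|\eta_j(X)-\tilde\eta_j(X)|+2\tilde Hh^{\tilde\gamma}\Big\},$$
where the infimum is over all functions $\tilde\eta_j$ that are Hölder with some constant $\tilde H$ and exponent $\tilde\gamma\in(0,1]$. Lipschitz functions are dense in $L^1$, so $\phi(h)\to0$ as $h\to0$ for every distribution. Under the Hölder condition, $\phi(h)\le2Hh^\gamma$.

Call a leaf *$h$-good* if it contains only one class, or if the mean squared distance of its cases from their centroid is at most $h^2$.

**Lemma 3.** *Let $\mathcal S$ be a data-dependent subtree with at most $L$ splits, $1\le L\le N$. Suppose that a chosen set of its $h$-good leaves misses an expected fraction at most $\epsilon$ of the cases. Then*
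$$E(\mathrm{err})-\mathrm{err}^*\le\epsilon+\phi(h)+C\omega(L/N)$$
*for the pruned tree, and for any subtree that has the chosen leaves among its leaves.*

**Proof.** Write $\omega=\omega(L/N)$. Let $A$ consist of the pairs that fall outside the chosen leaves or are misclassified in them.

Let $F$ be the union of the chosen leaves that contain more than one class. On each of them, let $g$ be the class that maximizes $\tilde\eta_j$ at the centroid $\bar x$. Then
$$1-\eta_g(x)\le1-\max_j\eta_j(x)+2\sum_j|\eta_j(x)-\tilde\eta_j(x)|+2\tilde H|x-\bar x|^{\tilde\gamma}.$$
By Lemma 2, both $P_N(X\in F,Y\ne g)$ and $\int_F(1-\eta_g)\,dP_N$ differ from $\int_F(1-\eta_g)\,dP$ by at most $C\omega$ in expectation. Majority vote makes no more errors in the sample than $g$. Jensen's inequality therefore gives
$$EP_N(A)\le\epsilon+\mathrm{err}^*+\phi(h)+C\omega.$$
A subtree that has the chosen leaves has error at most $P(A)$, and (2) gives the claim for it.

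For pruning, take $\beta=C_1\omega/L$. Let the corresponding subtree have $L'$ splits and resubstitution error $e'$. When (2) holds, its error is at most
$$e'+C_1\omega+\beta L'\le P_N(A)+C_1\omega+\beta L=P_N(A)+2C_1\omega .$$
The test sample chooses among at most $N$ subtrees. By Hoeffding's inequality this adds at most $C(N^{-1}\log N)^{1/2}\le C\omega$ to the expected error.

## 4. Shrinkage of the Nodes

### 4.1. Wide and narrow splits

In this subsection the cases are points in the unit ball of $\mathbb R^D$ and the splits are hyperplanes in $\mathbb R^D$. The *width* of a split is the range of the signed distances of the node's cases from the hyperplane. Let $v_\rho(t)$ be the volume of the $\rho$-neighborhood of the convex hull of these cases.

Suppose a convex body $Q$ has width $w$ in some direction. It contains a double cone of total height $w$ over each section orthogonal to that direction. Each such section therefore has area at most $D\operatorname{vol}(Q)/w$, and an orthogonal slab of thickness $2\rho$ satisfies
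$$\operatorname{vol}(Q\cap\text{slab})\le(2D\rho/w)\operatorname{vol}(Q).\tag{3}$$

**Lemma 4.** *If the split of $t$ has width at least $w$, the sum of $v_\rho$ over its subnodes is at most $\min(3,\,1+4D\rho/w)\,v_\rho(t)$.*

**Proof.** The neighborhoods of the subnodes lie in that of $t$. A point belongs to at most three of them, and to at most one if it is farther than $\rho$ from the hyperplane. Now apply (3).

The next lemma shows that few cases can reach small nodes without meeting narrow splits, whatever positive widths are used to define "narrow".

**Lemma 5.** *Let $1\le m_0<\dots<m_{D+1}<N$ and $1\ge\psi_0\ge\dots\ge\psi_{D+1}>0$, and put $\rho_i=\psi_i/m_i$. Call a case typical if, for each $i\ge1$, its path has at most $\frac13\log m_i$ splits of width less than $\psi_i$ at nodes with $m_{i-1}<N(t)\le m_i$. The number of typical cases that reach a node of size at most $m_0$ is no more than*
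$$CN\sum_{i=0}^{D}\frac{m_i}{\rho_i^D\,m_{i+1}^{1/2}}.$$

**Proof.** Let $w_k(t)$ be the smallest $w$ such that the cases of $t$ lie within $w$ of an affine subspace of dimension $k-1$. These numbers are at most 1 and do not increase along a path. For an ellipsoid, the same definition gives the semi-axes. By John's theorem, the convex hull lies between an ellipsoid and its dilation by the factor $D$. Hence
$$C^{-1}\prod_{k=1}^D\max\{w_k(t),\rho\}\le v_\rho(t)\le C\prod_{k=1}^D\max\{w_k(t),\rho\}.\tag{4}$$

Take one of the cases to be counted, and let $t_i$ be the first node on its path with size at most $m_i$. Let $k_i$ be the number of $k$ with $w_k(t_i)>\rho_i$. Then $0\le k_0\le\dots\le k_{D+1}\le D$, so $k_i=k_{i+1}=k$ for some $i$. Put $\rho=\rho_{i+1}$. By (4), $v_\rho(t_{i+1})\le C\rho^{D-k}$ and $v_\rho(t_i)\ge C^{-1}\rho_i^k\rho^{D-k}$. Thus
$$v_\rho(t_i)\ge C^{-1}\rho_i^D\,v_\rho(t_{i+1}).\tag{5}$$

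Now fix $i$ and the node $t_{i+1}$. The possible nodes $t_i$ at or below it are disjoint. Let $n(t_i)$ be the number of splits of width less than $\psi_{i+1}$ between $t_{i+1}$ and $t_i$. These paths have at most $m_{i+1}$ splits, so Lemma 4 gives
$$\sum_{t_i}3^{-n(t_i)}v_\rho(t_i)\le(1+4D/m_{i+1})^{m_{i+1}}v_\rho(t_{i+1})\le e^{4D}v_\rho(t_{i+1}).$$
If $t_i$ contains a typical case, then $3^{n(t_i)}\le m_{i+1}^{1/2}$. So at most $Cm_{i+1}^{1/2}\rho_i^{-D}$ such nodes satisfy (5), and each holds at most $m_i$ cases. By Lemma 1, there are at most $CN/m_{i+1}$ choices of $t_{i+1}$. Summing over $i$ completes the proof.

### 4.2. A sufficient condition

**Condition A.** There are $\kappa\in(0,1/3]$ and a positive function $r$ such that the following holds for all large $m$ and all $m\le M\le N$. Consider the cases whose paths in the stopped tree have more than $\frac13\log M$ splits with $m<N(t)\le M$ and $\Delta(t)<r(M)$. Their expected fraction is at most $C(m^{-\kappa}+M/N)$.

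**Proposition 1.** *Under Condition A, the stopped and pruned trees are consistent. If also the Hölder condition holds and $r(M)\ge M^{-\nu}$ for some $\nu$ and all large $M$, their expected excess error is $O(N^{-c})$ for some $c>0$.*

**Proof.** To allow unbounded predictors, map $x$ to the unit vector $(1,x)/(1+|x|^2)^{1/2}$ in $\mathbb R^D$, where $D=K+1$. Splits remain hyperplanes, and the signed distance of a case becomes
$$(a'x-c)\big/\{(1+c^2)(1+|x|^2)\}^{1/2}.$$
The point $c$ lies between the extreme scores. So if the cases of $t$ lie in $\mathbb B_R$, the width of the split is at least $\Delta(t)/(1+R^2)$.

Choose $R(M)\ge1$ with $P\{|X|>R(M)\}\le M^{-2}$. Consider the nodes of size at most $M$ that contain a case outside $\mathbb B_{R(M)}$. Together they hold an expected fraction at most $1/M$ of the cases.

Fix a large $m_0$, put $\psi_0=1$, and define recursively
$$m_{i+1}=\big\lceil(m_0m_i\rho_i^{-D})^2\big\rceil,\qquad\psi_{i+1}=\min\Big\{\psi_i,\ \frac{r(m_{i+1})}{1+R(m_{i+1})^2}\Big\}.$$
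None of these numbers depends on $N$. Let $N>m_{D+1}$. Condition A and the preceding paragraph bound the expected fraction of cases that are not typical. Lemma 5 bounds the fraction of typical cases that reach size $m_0$ or less by $C/m_0$. Hence the leaves of the stopped tree with more than $m_0$ cases miss an expected fraction at most $C(m_0^{-\kappa}+m_{D+1}/N)$.

Each such leaf has one class or has $d_1\le1$, so it is $(K/m_0)^{1/2}$-good. Let $\mathcal S$ be the stopped tree cut off at nodes of size at most $m_0$. It has at most $CN/m_0$ splits, and Lemma 3 gives, for both trees,
$$E(\mathrm{err})-\mathrm{err}^*\le C(m_0^{-\kappa}+m_{D+1}/N)+\phi\{(K/m_0)^{1/2}\}.$$
Consistency follows by letting $N\to\infty$ and then $m_0\to\infty$.

Under the additional assumptions we may take $R(M)=1$, and the recursion gives $m_{D+1}\le m_0^{\nu'}$ for a constant $\nu'$. Choose $m_0=\lfloor N^{1/(\nu'+1)}\rfloor$.

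## 5. The Truncated Rule

**Proof of Theorem 1.** The vector $a$ lies in the span of the retained singular vectors. Therefore $a'\boldsymbol Ta\ge\tau^2d_1^2$ and
$$\Delta(t)\ge\tau d_1/N(t)^{1/2}.\tag{6}$$
Every split node of the stopped tree has $d_1>1$. So Condition A holds, with no exceptional cases, for $r(M)=M^{-1/2}\min_{m\le M}\tau(m)$. This proves (a).

For (b), take $h\le1$, and let $\mathcal S$ be the full tree cut off at nodes with $d_1^2\le N(t)h^2$. By (6), its splits have width at least $\tau h$ in $\mathbb R^K$. Apply Lemma 4 with $D=K$ and $\rho=\tau h/\log N$. The depth is at most $C\log N$, so the sum of $v_\rho$ over the leaves is at most $C$. Each nonempty leaf contributes at least $\rho^K/C$. Hence $\mathcal S$ has at most $L=C\rho^{-K}$ splits.

Each leaf is $K^{1/2}h$-good or has fewer than $m_*$ cases. Lemma 3 with $\epsilon=CL/N$ bounds the expected excess error by
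$$Ch^\gamma+C\{(\log N)^{K+2}/(N\tau^Kh^K)\}^{1/2}.$$
Choose $h^{2\gamma+K}=(\log N)^{K+2}/(N\tau^K)$. If this gives $h>1$ or $L>N$, the claimed bound is trivial.

The proof uses only (6). It therefore applies equally if the classes are first grouped into two superclasses, as in QUEST.

## 6. Ridge Rules

### 6.1. Regularity

Write $m=N(t)$ and $s=s(t)$, and let the cases lie in $\mathbb B_R$. The largest eigenvalue of $\boldsymbol B$ is at least $s^2/m$, and that of $\boldsymbol W$ is at most $mR^2$. The ridge direction therefore satisfies
$$a'\boldsymbol Ta\ge a'\boldsymbol Ba\ge\lambda s^2/\{m(mR^2+\lambda)\},$$
which implies (1).

For logistic regression with $Y_i\in\{0,1\}$, let $F(w)$ be the negative log-likelihood at slope $w$, minimized over the intercept. Put $g=\sum(Y_i-\bar Y)X_i$, so that $|g|=s$. Then
$$-g'w\le F(w)-F(0)\le-g'w+mR^2|w|^2/8.$$
Let $a$ be the direction of the minimizer of $F(w)+\lambda|w|^2$. Comparing the two bounds gives $(g'a)^2/(4\lambda)\ge s^2/(4\lambda+mR^2/2)$. Since $|g'a|\le m\Delta(t)$, (1) follows.

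### 6.2. Description of the splits

A regular rule can make a narrow split when the class means nearly coincide. To prove Theorem 2, we show that sampling noise rarely lets this happen many times on one path, so that Condition A holds.

Fix $m\le M\le N$ with $m$ large. Let $f$ be the density. Choose $R\ge1$ so that $G=\{x\in\mathbb B_R:f(x)\le R\}$ has probability at least $1-M^{-2}$. We work with the stopped tree cut off at nodes of size at most $m$, which has at most $CN/m$ splits. Almost surely no $K+1$ cases lie on a hyperplane, so all these splits come from Step 3.

Consider one split. The affine functions that are nonpositive on its left cases and nonnegative on its right cases form a nontrivial pointed polyhedral cone. An extreme ray of the cone vanishes at $K$ cases, which we call *pivots*. The division of the cases is determined by the pivots and the side to which each pivot is sent. There are at most $\{2N(t)\}^K$ such descriptions.

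Replace every split by the hyperplane through its pivots. Let $Q_t$ be the resulting closed convex cell of node $t$. It contains all the cases of $t$.

Call a split node $t$ with $N(t)\le M$ *eligible* if

(i) $\operatorname{vol}(Q_t\cap\mathbb B_R)\le M^2\operatorname{vol}(\mathbb B_R)/N$;

(ii) $Q_t\cap\mathbb B_R$ has diameter at least $M^{-1/2}$;

(iii) each subnode $u$ has $P(X\in Q_u)\ge1/N$ and contains a case that is not a pivot.

Call a case *exceptional* if it belongs to a split node of size at most $M$ that is not eligible or contains a case outside $G$. We claim that
$$\text{the expected fraction of exceptional cases is at most }Cm^{-1/3}.\tag{7}$$

Consider the first nodes of size at most $M$ on each path. Those containing a case outside $G$ hold an expected fraction at most $1/M$ of the cases. Their cells have disjoint interiors, so at most $N/M^2$ of these first nodes violate (i), and they too hold a fraction at most $1/M$. At and below the remaining ones, (i) holds by inclusion, and (ii) holds because $d_1>1$.

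For (iii), the cells with probability less than $1/N$ have total probability at most $C/m$. There are at most $CN/m$ pivots. By (2), the nodes $u$ that violate (iii) hold an expected fraction at most $C\omega(1/m)$ of the cases. Their parents hold at most $1/\alpha$ times as many. This proves (7).

### 6.3. Nearly equal class means

Call a node *flat* if it contains more than one class, its cases lie in $G$, and $s(t)<b$. Here $b>0$ is defined by
$$p=2JKR\operatorname{vol}(\mathbb B_R)M^{7/2}b=M^{-\nu_0},\tag{8}$$
where $\nu_0$ is a large constant.

We compare the real tree with a *random tree* grown on the same sample. Each node of the random tree is split with probability $1/2$, unless it has fewer than $K$ cases or $N$ splits have already been made. Its pivots and their sides are chosen uniformly at random, and each split node is *marked* with probability $1/2$.

The *history* consists of these choices, the values of the pivots, and the node memberships of all cases. Each split reveals only on which side of a known hyperplane the other cases lie. So, given the history, the cases that are not pivots are independent, each with the law of $(X,Y)$ conditioned on the cell of its leaf. Eligibility is determined by the history.

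**Lemma 6.** *Let $\mathcal E_l$ be the event that the random tree has exactly $l$ marked nodes, each of which is eligible, is flat, and has a leaf as a subnode. Then $P(\mathcal E_l)\le p^l$.*

**Proof.** Condition on a history compatible with $\mathcal E_l$. For each marked node, select a case that is not a pivot from a leaf directly below it. Condition on all other cases, and expose the selected cases in order of decreasing depth. When the selected case $(x,y)$ of $t$ is exposed, all other cases of $t$ are known.

Suppose $t$ is flat. The coefficient of $x$ in $\sum_{i\in t}(1\{Y_i=y\}-\hat p_y)X_i$ is then at least $1/M$. So for each of the $J$ values of $y$, the point $x$ must lie in $G$ and in a known ball of radius $Mb$. By (3), (i) and (ii), this ball meets $Q_t\cap\mathbb B_R$ in a set of volume at most
$$2K(Mb)M^{1/2}\cdot M^2\operatorname{vol}(\mathbb B_R)/N.$$
By (iii), the conditional density of $x$ on $G$ is at most $NR$. The conditional probability that $t$ is flat is therefore at most $p$, and the lemma follows.

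**Proof of Theorem 2.** Choose $\kappa\in(0,1/3]$ so small that, for large $M$, each path has at most $\frac16\log M$ nodes with sizes in $(M^{1-\kappa},M]$. Put $k=\lceil\frac16\log M\rceil$ and $n=\lceil N/M\rceil$. In the real tree, consider the first nodes of size at most $M^{1-\kappa}$. Call one of them *bad* if some path starting from it contains $k$ eligible flat nodes.

Suppose there are $n$ bad nodes. Choose one such path for each, and mark $k$ eligible flat nodes on it. Retain only the splits at nodes larger than $M$, at the marked nodes, and at their ancestors. Only one path is retained below each bad node, so this marked subtree has all the properties in $\mathcal E_{nk}$. By Lemma 1, its splits satisfy
$$\sum_t\log N(t)\le C(N/M)\log M+Cn\log^2M\le Cn\log^2M.$$
Given the sample, the random tree equals this marked subtree with probability at least $\exp(-Cn\log^2M)$. Lemma 6 now gives
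$$P(\text{at least $n$ bad nodes})\le\exp(Cn\log^2M)\,p^{nk}\le e^{-n}\le M/N,$$
provided $\nu_0$ is large enough. Thus the bad nodes hold an expected fraction at most $M^{-\kappa}+M/N$ of the cases.

Take a case that is neither exceptional nor in a bad node. Its path has at most $\frac13\log M$ flat nodes with $m<N(t)\le M$ that are split. By (1), its other splits in this range of sizes have
$$\Delta(t)\ge r(M)=c_0b/(M^2R).$$
Together with (7), this is Condition A, and Proposition 1 gives (a). In (b), $R$ can be taken constant, so $r(M)$ is a constant multiple of a power of $M$ by (8). Proposition 1 again applies.

## 7. A Counterexample for the Plain Rule

Let $V$ and $U$ be uniform on $(0,1)$ and let $S=\pm1$ with equal probabilities, all three being independent. Define
$$Z=S\exp\{\exp(1/U)\},\qquad X=(V,Z),\qquad Y=1\{S=1\}.$$
The line $Z=0$ separates the classes. We shall see that in each node one case accounts for almost all the variance of $Z$. The discriminant uses $Z$ to fit that case and divides the others by the irrelevant variable $V$.

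**Proof of Theorem 3.** Almost surely no three cases are collinear. All splits therefore come from Step 3, and every node has at least three cases.

*A favorable event.* Add an independent test case with index 0. Index the learning cases by nonzero integers in the order of $V$ relative to it. Put $\xi_i=\Gamma(V_i-V_0)$, where $\Gamma$ is an independent gamma variable with shape $N+2$. The spacings of the $\xi_i$ are independent standard exponentials.

Let $\mathcal N_m$ be the set of learning cases with $|i|\le2m$, and call a set of successive learning cases a *run*. Consider the following conditions.

(a) All spacings within $\mathcal N_m\cup\{0\}$ lie in $[m^{-10},m]$.

(b) The $U_i$, $i\in\mathcal N_m$, differ from 0 and from each other by at least $m^{-10}$.

(c) Every run of $m-1$ cases in $\mathcal N_m$ has more than $m^{1/4}$ members with $U_i\le m^{-1/2}$.

(d) Let $A$ be a run in $\mathcal N_m$ with any number of its smallest-$U$ members deleted. If $A$ contains both classes, then $|\sum_{i\in A}(Y_i-\bar Y_A)\xi_i|\ge m^{-10}$.

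There are $O(m^3)$ sets in (d). Each sum is linear in the spacing that follows the leftmost member of $A$, with a coefficient of magnitude at least $1/(4m)$. So (d) fails with probability $O(m^{-6})$, given the signs and the rank of the test case. Union bounds and a binomial tail bound give the same for (a)–(c).

Fix a large $m_0$. Let $\mathcal G$ be the event that (a)–(d) hold for all $m\ge m_0$, that $U_0\ge1/2$, and that all cases in $\mathcal N_{m_0}$ have $Y=1$. Then
$$P(\mathcal G)\ge2^{-4m_0-2}.\tag{9}$$

*The path of the test case.* Assume $\mathcal G$. Call the case with the smallest $U$ in node $t$ its *leader*, and let $A_t$ be the set of its other cases. Follow the path until $A_t$ first contains only one class. We show by induction that each node reached has a run $I_t$ with these properties:

* $I_t\cup\{0\}$ is an interval of integers, and $A_t\subset I_t$;
* each member of $I_t\setminus A_t$ leads $t$ or an ancestor of $t$;
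* if the leader of $t$ leads no proper ancestor, it belongs to $I_t$.

We show at the same time that each node before the last has $N(t)\ge m_0$ and a leader with $U\le N(t)^{-1/2}$. At the root, $I_t$ is the whole sample.

Suppose $I_t$ exists and the claims hold for the ancestors of $t$. Put $m=\max\{N(t),m_0\}$. By (b), a member of $\mathcal N_m$ can lead only ancestors of size at most $m^{20}$, and there are at most $C\log m$ of these. So all but $C\log m$ members of $I_t\cap\mathcal N_m$ belong to $A_t$. It follows that $I_t\subset\mathcal N_m$, since otherwise $I_t$ would contain $2m$ members of $\mathcal N_m$.

If $N(t)<m_0$, then $A_t\subset\mathcal N_{m_0}$ contains only one class, and we stop. Suppose instead that $A_t$ contains both classes, so that $N(t)=m$. By (c), the leader has $U\le m^{-1/2}$. Every member of $I_t\setminus A_t$ has a smaller $U$ than every member of $A_t$, so (d) applies to $A=A_t$.

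*The split.* Let $\ell$ be the leader, and let $M\ge m$ be the size of the first node that it leads. All cases of $t$ lie in $\mathcal N_M$, so $|\xi_i|\le2M^2$. Also $U_\ell\le M^{-1/2}$. By (b) and $U_0\ge1/2$, the ratios $\zeta_i=Z_i/Z_\ell$ satisfy
$$|\zeta_i|\le\theta=\exp(-M^3),\qquad i\in A\cup\{0\}.$$

With two classes, the scores are an affine function of the least squares fitted values in
$$Y_i=c_1+c_2\xi_i+c_3\zeta_i+e_i .$$
The residuals satisfy $\sum e_i^2\le M$, and the normal equation for $\zeta$ gives $|e_\ell|\le M\theta$. Comparing the fitted values at $\ell$ and at one other case gives $|c_3|\le C(M+M^2|c_2|)$. The other two normal equations give
$$\sum_AY_i(\xi_i-\bar\xi_A)=c_2\sum_A(\xi_i-\bar\xi_A)^2+c_3\sum_A\zeta_i(\xi_i-\bar\xi_A)-e_\ell(\xi_\ell-\bar\xi_A).$$
By (d), $M^{-10}\le CM^5|c_2|+CM^4\theta$. Hence $|c_2|\ge M^{-15}/C$ and $|c_3/c_2|\le CM^{16}$. After an affine change of scale, the score of each $i\in A\cup\{0\}$ is therefore
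$$\xi_i+\sigma Z_i,\qquad\text{where }\sigma=\frac{c_3}{c_2Z_\ell}\text{ and }|\sigma Z_i|\le CM^{16}\theta\le e^{-M^2}.\tag{10}$$
By (a), these scores are in the same order as the $\xi_i$. So the split divides $A\cup\{0\}$ at a threshold in $\xi$. The members of $I_t$ on the side of the test case form the required run for the next node. This completes the induction.

*The error.* Compare the test case $(V_0,Z_0)$ with its mirror image $(V_0,-Z_0)$. By (10), a split on the path above, at a node of size $m$, separates them only if $V_0$ is within $e^{-m^2}/\Gamma$ of the point where the split crosses $Z=0$.

The tree is independent of $V_0$ and has at most $N/m$ nodes of size $m$. Also $P(\Gamma<N/2)\to0$. The probability that $\mathcal G$ occurs and such a split separates the two points is therefore at most $4\sum_{m\ge m_0}e^{-m^2}+o(1)$. For large $m_0$ and $N$, this is less than half the bound in (9).

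Otherwise, on $\mathcal G$, the two points travel together to a node in which all cases except possibly one have the same class. That node and all its descendants predict this class. Every subtree thus gives the two points the same prediction. They belong to different classes and have the same distribution, so $E(\min\mathrm{err})\ge2^{-4m_0-4}$ for all large $N$.

## 8. Conclusion

Discriminant splits are often regarded as a shortcut that gives up the generality of exhaustive search. For balanced trees in a fixed dimension, no generality is lost in the limit if the discriminant is regularized. Discarding small singular values gives consistency for every distribution, and a ridge gives it for every distribution with a density. In both cases a direction cannot continue to be cut once the node has become very thin in it. For the ridge rule, it is sampling noise that then turns the splits toward the remaining directions.

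The results have limits. The constant in Theorem 1(b) is enormous when $\tau$ is near machine precision, and the exponent obtained in Theorem 2(b) decreases rapidly with $K$. Neither bound explains the accuracy observed at practical sample sizes. We have not treated unbalanced split points, pruning by cross-validation, or the recoding of categorical variables at each node, although Theorem 1 covers categorical variables entered as dummies. Finally, the distribution in Theorem 3 has no finite moments. We have not been able to decide whether the plain rule, with its usual split points, is consistent for all bounded densities with bounded support.
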